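\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\g}{\mathbf g}
\newcommand{\m}{\mathfrak m}
\newcommand{\uA}{\underline A}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\fin}{\par\rightline{$\square$}}

\begin{document}

\begin{center}
{\LARGE\bf An exact Wiener--Hopf factorization\\[2mm] for products of positive random matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}
\centerline{\bf\small Abstract}

We consider i.i.d.\ matrices $(g_n)_{n\ge1}$ with non-negative entries, of finite or countable size, each having its column sums bounded away from $0$ and $\infty$. Let $\tau$ be the first time $a+\log|g_n\cdots g_1x|$ becomes non-positive. By factorizing words, we show that the law of $\tau$ satisfies an exact scalar Wiener--Hopf factorization and an exact Spitzer identity, whatever the law of $g_1$.

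Assume moreover that all column sums exceed $1$ with positive probability. Two consequences follow, with no moment condition. In finite dimension, if some product has positive entries with positive probability, then $\PP(\tau>n)$ is within constant factors of the $n$-th coefficient of $\exp\sum_k\frac{s^k}{k}\PP(r(g_k\cdots g_1)>1)$, where $r$ is the spectral radius, and it is asymptotically proportional to this coefficient when $\E\tau=\infty$. In any dimension, under a one-sided condition of Doeblin type, an invariance principle with a non-monotone strictly stable limit implies the regular variation of $\PP(\tau>n)$ and the conditioned limit theorem.

\section{Introduction}

The fluctuation theory of a real random walk $(S_n)$ with i.i.d.\ increments rests on the formula of Sparre Andersen and Spitzer \cite{Sp},
\begin{equation}\label{classical}
\sum_{n\ge0}s^n\,\PP(S_1>0,\dots,S_n>0)=\exp\sum_{n\ge1}\frac{s^n}{n}\,\PP(S_n>0).
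\end{equation}
Together with the Wiener--Hopf factorization, it reduces the study of exit times to that of one-dimensional marginals, for every step distribution.

For the logarithm of the norm of a product of i.i.d.\ matrices, the unconditioned limit theorems go back to Furstenberg and Kesten \cite{FK}; see Hennion \cite{H} and Hennion--Herv\'e \cite{HH} for non-negative entries. Exit times were reached by the method of Denisov and Wachtel \cite{DW1}, which combines martingales with a Brownian coupling. It gave the rate $c/\sqrt n$ and the Rayleigh law to Grama, Le Page and Peign\'e \cite{GLP} for invertible matrices, to Pham \cite{Ph} for non-negative matrices, and to Grama, Lauvergnat and Le Page \cite{GLL} for Markov walks. For non-negative matrices, Grama and Xiao \cite{GX} have since obtained local theorems under polynomial moments. All these results need more than two moments, zero drift and a spectral gap.

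This route was taken because the factorization is regarded as unavailable: see \cite{Ph,GX} and, for dependent increments in general, \cite{DW2}. Factorizations of Markov walks do exist \cite{Pr,AS}, but their factors are operators. Starting from the problem of \cite{Ph}, we show that there is an exact scalar one, and we draw limit theorems from it.

\medskip
Let $I$ be a finite or countable set and $|\cdot|$ the norm of $\ell^1(I)$. Let $\X$ be the set of vectors $x\ge0$ with $|x|=1$; inequalities between vectors are coordinatewise. For a matrix $g=(g(i,j))_{i,j\in I}$ with non-negative entries, put
$$
v(g):=\inf_j\sum_ig(i,j)=\inf_{x\in\X}|gx|,\qquad |g|:=\sup_j\sum_ig(i,j).
$$
Let $S$ be the semigroup of those $g$ with $0<v(g)\le|g|<\infty$, endowed with the $\sigma$-field generated by the entries. It acts on $\X$ by $g\cdot x:=gx/|gx|$, and $\rho(g,x):=\log|gx|$ is an additive cocycle. We have
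\begin{equation}\label{basic}
v(Id)=1,\qquad v(hg)\ge v(h)v(g),\qquad \rho(g,x)\ge\log v(g).
\end{equation}

Let $(g_n)_{n\ge1}$ be i.i.d.\ with law $\mu$ on $S$, and let $L_n:=g_n\cdots g_1$, $L_0:=Id$. For $x\in\X$ and $a\ge0$ we set
$$
X_n:=L_n\cdot x,\qquad S_n:=a+\log|L_nx|,\qquad \tau:=\min\{n\ge1:S_n\le0\}.
$$
We write $\PP_{x,a}$ and $\E_{x,a}$ to indicate the starting point. The killed kernel is $\widetilde P_+\psi(x,a):=\E_{x,a}[\psi(X_1,S_1);\tau>1]$.

The factorization involves the following quantities. Let $u_0:=1$ and
$$
u_n:=\PP\big(v(L_k)>1\mbox{ for }1\le k\le n\big).
$$
Let $q_n$ be the probability that at least one of the $n$ cyclic shifts $(g_{j+1},\dots,g_n,g_1,\dots,g_j)$ has the property which defines $u_n$. We call $n\ge0$ a {\it ladder epoch} if for every $0\le j<n$ there is $k\in(j,n]$ with $v(g_k\cdots g_{j+1})\le1$. The ladder epochs are stopping times $0=T_0<T_1<\cdots$, possibly finite in number. Finally,
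$$
V_k(x,a):=\PP_{x,a}(\tau>k,\ k\mbox{ is a ladder epoch}),\qquad V(x,a):=\sum_{k\ge0}V_k(x,a)\in[1,\infty].
$$
For $1\times1$ matrices, $q_n=\PP(\log L_n>0)$, the $T_i$ are the weak descending ladder epochs and $V$ is the usual renewal function.

\begin{theo}\label{T1}
Let $\mu$ be any probability measure on $S$. For all $x\in\X$, $a\ge0$, $n\ge0$ and $0\le s<1$,
\begin{equation}\label{fact}
\PP_{x,a}(\tau>n)=\sum_{k=0}^nV_k(x,a)\,u_{n-k},
\end{equation}
\begin{equation}\label{spitzer}
U(s):=\sum_{n\ge0}u_ns^n=\exp\sum_{n\ge1}\frac{s^n}{n}\,q_n .
\end{equation}
The ladder epochs form a renewal process, possibly terminating, with $\PP(T_1>n)=u_n$. Moreover, let $\chi_s^-:=\E[s^{T_1};T_1<\infty,L_{T_1}\in\cdot\,]$. There is a positive measure $\chi_s^+$ of mass less than $1$, carried by $\{v>1\}$, such that
\begin{equation}\label{WH}
\delta_{Id}-s\mu=(\delta_{Id}-\chi_s^-)*(\delta_{Id}-\chi_s^+).
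\end{equation}
\end{theo}

The limit theorems use some of the following conditions. Conditions H2 and H4 refer to a given $x\in\X$.

\medskip
\noindent{\bf HYPOTHESES}

\smallskip
\noindent{\bf H1} {\it $\mu\{g:v(g)>1\}>0$.}

\smallskip
\noindent{\bf H2} {\it There are a measurable semigroup $\Gamma\subset S$ containing $Id$ with $\mu(\Gamma)=1$, an integer $m_0\ge0$, a constant $c>0$ and a set $B_0\subset\Gamma^{m_0}$ of positive $\mu^{\otimes m_0}$-measure such that $v(h\,b_{m_0}\cdots b_1)\ge c\,|hx|$ for all $h\in\Gamma$ and $b\in B_0$.}

\smallskip
\noindent{\bf H3} {\it The set $I$ is finite and, for some $n\ge1$, all entries of $L_n$ are positive with positive probability.}

\smallskip
\noindent{\bf H4} {\it For some sequence $c_n\to\infty$, the process $(c_n^{-1}\log|L_{[nt]}x|)_{0\le t\le1}$ converges in law, for the Skorokhod topology $J_1$, to a strictly $\alpha$-stable L\'evy process $Y$, with $0<\alpha\le2$ and $\theta:=\PP(Y_1>0)\in(0,1)$.}

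\medskip
H1 and H3 are the hypotheses P5 and P3 of \cite{Ph}. H2 is one-sided and requires no contraction. It holds with $\Gamma=S$ as soon as, with positive probability, all columns of $L_{m_0}$ dominate $cx$. In particular, H3 implies H2 at every $x$.

\begin{theo}\label{T2}
Assume H1 and H2, and let $a\ge0$.
\begin{enumerate}
\item $V(x,a)<\infty$, and $u_n\le\PP_{x,a}(\tau>n)\le Cu_n$ for all $n$. Hence $\E_{x,a}\tau=\infty$ if and only if $\sum q_n/n=\infty$.
\item If $\E_{x,a}\tau=\infty$, then $\widetilde P_+V=V$ and
$$
\PP_{x,a}(\tau>n)\sim V(x,a)\,u_n\qquad\mbox{as }n\to\infty .
$$
In this case, for every $k$ and every $\Lambda\in\sigma(g_1,\dots,g_k)$, the probability $\PP_{x,a}(\Lambda\mid\tau>n)$ tends to $\E_{x,a}[V(X_k,S_k);\Lambda,\tau>k]/V(x,a)$.
\item Let $\theta\in(0,1]$. The sequence $\PP_{x,a}(\tau>n)$ varies regularly with index $\theta-1$ if and only if $(q_1+\dots+q_n)/n\to\theta$.
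\end{enumerate}
\end{theo}

The events which define $q_n$ are implicit, and the next two theorems evaluate them. In finite dimension, the role of $S_n$ in (\ref{classical}) is played by the logarithm of the spectral radius $r(L_n)$. Define $p_n$ and $\bar u_n$ by
$$
p_n:=\PP(r(L_n)>1),\qquad\sum_{n\ge0}\bar u_ns^n:=\exp\sum_{n\ge1}\frac{s^n}{n}\,p_n .
$$

\begin{theo}\label{T3}
Assume H1 and H3. Then $q_n\le p_n$ and $\Delta:=\sum_n(p_n-q_n)/n<\infty$. For all $x\in\X$ and $a\ge0$ there is $C$ such that
$$
C^{-1}\bar u_n\le\PP_{x,a}(\tau>n)\le C\,\bar u_n\qquad\mbox{for all }n\ge0 .
$$
If $\sum p_n/n=\infty$, which is equivalent to $\E_{x,a}\tau=\infty$, then
$$
\PP_{x,a}(\tau>n)\sim e^{-\Delta}\,V(x,a)\,\bar u_n\qquad\mbox{as }n\to\infty.
$$
\end{theo}

This theorem involves no moment, no Lyapunov exponent and no regular variation. The two-sided bound covers negative drift as well. By Kronecker's lemma, under H1 and H3 one may also replace $q_n$ by $p_n$ in Theorem \ref{T2}\,(3).

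Without H3, and in any dimension, the conditioned limit theorem follows from the invariance principle. No rate of convergence is needed.

\begin{theo}\label{T4}
Assume H1, H2 and H4. There is a slowly varying sequence $\ell$ such that, for every $a\ge0$,
$$
\PP_{x,a}(\tau>n)\sim V(x,a)\,n^{\theta-1}\ell(n).
$$
Conditionally on $\tau>n$, the variable $S_n/c_n$ converges in law to the terminal value $\m$ of the meander of $Y$. When $Y$ is a Brownian motion of variance $\sigma^2$, one has $\PP(\m>t)=e^{-t^2/2\sigma^2}$ for $t\ge0$.
\end{theo}

Several ingredients come from earlier work. For a walk in $\mathbb R^m$ leaving a cone or a semigroup, the factorization is due to Greenwood and Shaked \cite{GS1,GS2} and to Mogul'skii and Pecherskii \cite{MP1}. The last two authors also obtained an identity of the form (\ref{spitzer}) for a real walk above a subadditive boundary \cite{MP2}. Our Lemma \ref{words} is an instance of Sch\"utzenberger's factorizations of free monoids \cite{Sc}, whose link with fluctuation theory is explained in \cite{FS}. Ignatiouk-Robert \cite{IR} studied renewal functions and ratios of survival probabilities for walks on countable groups killed outside a semigroup. The use of monotonicity for ratios of renewal sequences goes back to \cite{GOR}, and we identify the Doob transform as in \cite{BD}. For real walks, the conditioned limit law of Theorem \ref{T4} is in \cite{Do}, and in \cite{DSW} for moving boundaries.

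Two points are, to our knowledge, new. First, the set $\{g:a+\log|gx|>0\}$ is not a semigroup, but it is stable under left multiplication by one, and this is enough for (\ref{fact}) and Theorem \ref{T2}. Second, the coefficients $q_n$ can be analysed, although their analogues for moving boundaries are considered intractable in \cite{DSW}. We do not obtain the local theorems or the rates of \cite{GX}, and unlike that paper we keep H1.

Section 2 establishes the factorization, and Section 3 deals with the function $V$. Theorems \ref{T3} and \ref{T4} are proved in Sections 4 and 5. In Section 6 we pass to arbitrary normed semigroups and show that $\ell$ cannot be replaced by a constant.

The letter $C$ denotes positive constants which do not depend on $n$ and may change from line to line. We write $[t]$ for the integer part of a real number $t$, and $*$ for the convolution of measures or of sequences.

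\section{Factorization of the chain $(S_n)_{n\ge0}$}

No hypothesis is made in this section.

\subsection{Words and ladder epochs}

A {\it word} is a finite, possibly empty, sequence $w=(w_1,\dots,w_n)$ of elements of $S$. We write $w_{j,k}:=(w_{j+1},\dots,w_k)$. The words $w_{0,k}$ are the {\it prefixes} of $w$, the words $w_{j,n}$ are its {\it suffixes}, and the words $R^jw:=w_{j,n}w_{0,j}$, $0\le j<n$, are its {\it rotations}. Put $L(w):=w_n\cdots w_1$ and $A(w):=\log v(L(w))$. By (\ref{basic}),
\begin{equation}\label{super}
A(ww')\ge A(w)+A(w').
\end{equation}

Let $\g_{j,k}:=(g_{j+1},\dots,g_k)$. To a measurable set $\mathcal E$ of words we attach the sequence $\langle\mathcal E\rangle$ with terms $\langle\mathcal E\rangle_n:=\PP(\g_{0,n}\in\mathcal E)$. By independence, the set $\mathcal{EF}$ of concatenations satisfies $\langle\mathcal{EF}\rangle\le\langle\mathcal E\rangle*\langle\mathcal F\rangle$. Equality holds when each word of $\mathcal{EF}$ splits in only one way.

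We use three sets of words.
\begin{itemize}
\item $\M$ is the set of words all of whose non-empty prefixes $z$ satisfy $A(z)>0$. Thus $u=\langle\M\rangle$.
\item $\N$ is the set of words with no non-empty suffix in $\M$. Thus $n$ is a ladder epoch if and only if $\g_{0,n}\in\N$.
\item $\mathcal P$ is the set of {\it primes}: the non-empty words of $\M$ with no proper non-empty suffix in $\M$. We put $f:=\langle\mathcal P\rangle$.
\end{itemize}
The empty word belongs to $\M$ and to $\N$. Every prefix of a word of $\M$ is in $\M$, and by (\ref{super}) the set $\M$ is closed under concatenation. Only these two properties are used in the next lemma.

\begin{lem}\label{words}
\begin{enumerate}
\item Every word can be written in exactly one way as $w=w'w''$ with $w'\in\N$ and $w''\in\M$. The word $w''$ is the longest suffix of $w$ in $\M$.
\item If $w\in\N$, then $wz\in\N$ if and only if $z\in\N$.
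\item Every $w\in\M$ of length $n\ge1$ is a concatenation of primes in exactly one way. The number of these primes equals the number of $j\in\{0,\dots,n-1\}$ with $R^jw\in\M$.
\end{enumerate}
\end{lem}

\pf {\bf (1)} Let $w=w'w''$ with $w''\in\M$, and let $z$ be a suffix of $w'$. Then $zw''\in\M$ if and only if $z\in\M$. Hence $w'\in\N$ exactly when $w''$ is the longest suffix in $\M$.

{\bf (2)} If $wz\in\N$, then clearly $z\in\N$. Conversely, let $z\in\N$. A non-empty suffix of $wz$ in $\M$ would have the form $z'z$, with $z'$ a non-empty suffix of $w$. Its prefix $z'$ would be in $\M$, which contradicts $w\in\N$.

{\bf (3)} Let $J:=\{j\le n:w_{j,n}\in\M\}$; it contains $0$ and $n$. If $k\in J$ and $j<k$, then $j\in J$ if and only if $w_{j,k}\in\M$. So cutting $w$ at the points of $J$ gives primes. In any factorization into primes, the cuts belong to $J$, and by the same equivalence no point of $J$ lies strictly inside a factor. This proves uniqueness. Finally, since $w_{0,j}\in\M$, we have $R^jw\in\M$ if and only if $j\in J$.
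\fin

\subsection{Proof of Theorem \ref{T1}}

{\bf (1)} Let $\A_{x,a}$ be the set of words $w$ such that $a+\rho(L(z),x)>0$ for every non-empty prefix $z$ of $w$. Thus $\PP_{x,a}(\tau>n)=\langle\A_{x,a}\rangle_n$.

Write $w=w'w''$ as in Lemma \ref{words}\,(1). If $z$ is a non-empty prefix of $w''$, the cocycle property and (\ref{basic}) give
$$
\rho(L(w'z),x)\ge\rho(L(w'),x)+A(z)>\rho(L(w'),x).
$$
Since $a\ge0$, it follows that $w\in\A_{x,a}$ if and only if $w'\in\A_{x,a}$. Therefore $\langle\A_{x,a}\rangle=\langle\A_{x,a}\cap\N\rangle*u$, which is (\ref{fact}).

{\bf (2)} Let $F(s):=\sum f_ns^n$. By Lemma \ref{words}\,(3), $u=\sum_{l\ge0}f^{*l}$. As $U(s)<\infty$, we get $F(s)<1$ and $U=1/(1-F)$.

Let $\nu(w)$ be the number of $j$ with $R^jw\in\M$. Both $\nu$ and the law of $\g_{0,n}$ are invariant under rotation. Hence
$$
q_n=\sum_{j=0}^{n-1}\E\Big[\frac1{\nu(\g_{0,n})};R^j\g_{0,n}\in\M\Big]
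=n\,\E\Big[\frac1{\nu(\g_{0,n})};\g_{0,n}\in\M\Big]=n\sum_{l\ge1}\frac{(f^{*l})_n}{l},
$$
where the last equality is Lemma \ref{words}\,(3). Thus $\sum q_ns^n/n=-\log(1-F(s))$, which is (\ref{spitzer}).

{\bf (3)} By Lemma \ref{words}\,(2), the ladder epochs after $T_i$ are those of the sequence shifted by $T_i$. So they form a renewal process, and $\sum\langle\N\rangle_ns^n=1/(1-\E s^{T_1})$. Lemma \ref{words}\,(1) gives
\begin{equation}\label{product}
U(s)\sum_{n\ge0}\langle\N\rangle_ns^n=\frac1{1-s}.
\end{equation}
Hence $U(s)=(1-\E s^{T_1})/(1-s)$, that is, $u_n=\PP(T_1>n)$.

Let $\chi_s^+:=\sum_ns^n\PP(\g_{0,n}\in\mathcal P,L_n\in\cdot\,)$. This measure has mass $F(s)<1$ and is carried by $\{v>1\}$. Since $L(w'w'')=L(w'')L(w')$, Lemma \ref{words} yields
$$
\sum_{n\ge0}s^n\mu^{*n}=\Big(\sum_{l\ge0}(\chi_s^+)^{*l}\Big)*\Big(\sum_{l\ge0}(\chi_s^-)^{*l}\Big).
$$
Taking inverses in the algebra of finite signed measures on $S$ gives (\ref{WH}).
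\fin

\section{On the harmonic function $V$ and the proof of Theorem \ref{T2}}

From now on we assume H1, so that $u_n\ge u_1^n>0$. Under H2, the letters of all words are taken in $\Gamma$.

\subsection{On convolutions with the sequence $u$}

For a non-negative sequence $\xi=(\xi_k)_{k\ge0}$, put
$$
|\xi|_1:=\sum_k\xi_k,\qquad\|\xi\|:=\sup_n\frac{(\xi*u)_n}{u_n}.
$$
Clearly $\|\xi*\eta\|\le\|\xi\|\,\|\eta\|$. Since $u$ is non-increasing,
\begin{equation}\label{fatou}
|\xi|_1\le\liminf_n\frac{(\xi*u)_n}{u_n}\le\|\xi\|.
\end{equation}
We call $\xi$ {\it tame} if $|\xi|_1<\infty$ and $(\xi*u)_n/u_n\to|\xi|_1$. A tame sequence has $\|\xi\|<\infty$. By (\ref{fatou}),
\begin{equation}\label{crit}
\|\xi\|\le|\xi|_1<\infty\quad\Longrightarrow\quad\xi\mbox{ is tame}.
\end{equation}

\begin{lem}\label{tame}
Let $\xi$ and $\eta$ be tame. Then $\xi+\eta$, $\xi*\eta$ and $\sum_{j\ge0}\xi^{*j}/j!$ are tame. So is every sequence $\zeta$ with $0\le\zeta\le C\xi$.
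\end{lem}

\pf The claim on sums is clear. For $\zeta$, apply (\ref{fatou}) to $\zeta$ and to $C\xi-\zeta$.

For the convolution, fix $\varepsilon>0$ and $n_1$ such that $(\eta*u)_n\le(|\eta|_1+\varepsilon)u_n$ for $n\ge n_1$. Then
$$
(\xi*\eta*u)_n\le(|\eta|_1+\varepsilon)(\xi*u)_n+\|\eta\|\sum_{n-n_1<k\le n}\xi_ku_{n-k}.
$$
The last sum is at most $(\xi*u)_n-u_n\sum_{k\le n-n_1}\xi_k$, which is $o(u_n)$. With (\ref{fatou}), this shows that $\xi*\eta$ is tame.

The exponential series is tame by dominated convergence, since $\|\xi^{*j}\|\le\|\xi\|^j$.
\fin

\begin{lem}\label{shift}
For $m\ge1$, let $e_k:=\PP(\g_{0,m+k}\in\M,\ \g_{m,m+k}\in\N)$. Then $(e*u)_n=u_{m+n}$ for all $n$. If $\sum u_n=\infty$, then $|e|_1=1$ and $e$ is tame; in particular $u_{n+1}/u_n\to1$.
\end{lem}

\pf Write $\g_{m,m+n}=w'w''$ as in Lemma \ref{words}\,(1). Then $\g_{0,m+n}\in\M$ if and only if $\g_{0,m}w'\in\M$. This gives the identity, and hence $\|e\|\le1$. If $U(1)=\infty$, then
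$$
|e|_1=\lim_{s\uparrow1}\frac{\sum_nu_{m+n}s^n}{U(s)}=1,
$$
and (\ref{crit}) applies.
\fin

\begin{lem}\label{prefix}
Assume H1 and H2, and let $a\ge0$. There are $m\ge1$ and a set $B\subset\M$ of words of length $m$, of probability $\beta>0$, such that
$$
A(bw)>a+\rho(L(w),x)\qquad\mbox{for every $b\in B$ and every word $w$.}
$$
In particular $B\A_{x,a}\subset\M$.
\end{lem}

\pf Choose $\delta>0$ such that $E:=\{g\in\Gamma:\log v(g)\ge\delta\}$ has positive measure. Shrinking $B_0$, we may assume that $A\ge-C$ on all prefixes of its words. Take an integer $p\ge1$ with $p\delta>\max(C,a-\log c)$, and let $B:=E^pB_0$. By (\ref{super}), $B\subset\M$. By H2, $A(bw)\ge p\delta+\log c+\rho(L(w),x)$ for $b\in B$.
\fin

\subsection{Proof of Theorem \ref{T2}}

Take $B$, $m$ and $\beta$ from Lemma \ref{prefix}, and $e$ from Lemma \ref{shift}. If $b\in B$ and $w\in\A_{x,a}\cap\N$, then $bw\in\M$. Therefore
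\begin{equation}\label{dom}
\beta\,V_k(x,a)\le e_k\qquad\mbox{for all }k\ge0 .
\end{equation}

{\bf (1)} By (\ref{dom}), the sequence $(V_k(x,a))_k$ has norm at most $1/\beta$. Since $V_0=1$, the assertions follow from (\ref{fact}), (\ref{fatou}) and (\ref{spitzer}).

{\bf (2)} Here $\sum u_n=\infty$. By (\ref{dom}) and Lemmas \ref{tame} and \ref{shift}, the sequence $(V_k(x,a))_k$ is tame. By (\ref{fact}), this means that $\PP_{x,a}(\tau>n)\sim V(x,a)u_n$.

The function $\Psi_s(y,b):=\sum_ns^n\PP_{y,b}(\tau>n)$ on $\X\times[0,\infty)$ satisfies $\Psi_s=1+s\widetilde P_+\Psi_s$. By (\ref{fact}), $\Psi_s/U(s)$ increases to $V$ as $s\uparrow1$. Dividing by $U(s)$ and using monotone convergence, we get $V=\widetilde P_+V$.

The Markov property, (\ref{fact}), (\ref{fatou}) and Fatou's lemma give
$$
\liminf_n\frac{\PP_{x,a}(\Lambda,\tau>n)}{u_n}\ge\E_{x,a}[V(X_k,S_k);\Lambda,\tau>k],
$$
and likewise for the complement of $\Lambda$. The two right-hand sides add up to $V(x,a)$. So both lower limits are limits, and both inequalities are equalities.

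{\bf (3)} Either condition implies $\sum u_n=\infty$. By (2), we may then replace $\PP_{x,a}(\tau>n)$ by $u_n$. From (\ref{spitzer}), $sU'(s)/U(s)=\sum q_ns^n$. We use Karamata's theorem for power series \cite[Corollary 1.7.3]{BGT}.

If the Ces\`aro means of $q$ tend to $\theta$, then $(1-s)U'(s)/U(s)\to\theta$. So $U$ varies regularly in $1/(1-s)$ with index $\theta$. As $u$ is monotone, it varies regularly with index $\theta-1$.

Conversely, let $u$ vary regularly with index $\theta-1$. Karamata's theorem for $(u_n)$ and $(nu_n)$ gives $(1-s)\sum q_ns^n\to\theta$. Hence the Ces\`aro means of $q$ tend to $\theta$.
\fin

\noindent{\bf Remark.} Under its hypotheses P1--P5, the paper \cite{Ph} proves $\PP_{x,a}(\tau>n)\sim2V_*(x,a)/(\sigma\sqrt{2\pi n})$, where $V_*(x,a):=\lim_n\E_{x,a}[S_n;\tau>n]>0$ and $\sigma^2$ is the asymptotic variance. By Theorem \ref{T2}, $\sqrt{\pi n}\,u_n$ then has a positive limit, which is also the limit of $\sqrt{1-s}\,U(s)$. So (\ref{spitzer}) and Littlewood's Tauberian theorem give
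$$
V_*(x,a)=\frac{\sigma}{\sqrt2}\,\exp\Big(\sum_{n\ge1}\frac{q_n-1/2}{n}\Big)\,V(x,a).
$$
This is the matrix form of Spitzer's formula for the mean ladder height.

\section{On the spectral radius and the proof of Theorem \ref{T3}}

We assume H1 and H3. Let $d$ be the size of $I$, let $\mathbf 1:=(1,\dots,1)$, and put $x_0:=\mathbf 1/d$ and $a_0:=1+\log d$.

In H2 we take $\Gamma=S$, and for $B_0$ a set of words whose products have all entries at least $c$. Let $B=E^pB_0$ be the set built in Lemma \ref{prefix} for $(x_0,a_0)$. For $b\in B$, all entries of $L(b)$ are at least $ce^{p\delta}>1$. Shrinking $B$, we may assume that all its words have the same number $k_0$ of prime factors. We still write $m$ for their length and $\beta>0$ for the probability of $B$. Set
$$
\mathcal Z:=\M\setminus\M B\M .
$$

\begin{lem}\label{perron}
If $r(L(w))>1$ and no rotation of $w$ is in $\M$, then some rotation of $w$ is in $(\A_{x_0,a_0}\cap\N)\,\mathcal Z$.
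\end{lem}

\begin{lem}\label{avoid}
We have $\|\langle\mathcal Z\rangle\|\le k_0/\beta$. If $\sum u_n=\infty$, then $\langle\mathcal Z\rangle$ is tame.
\end{lem}

The proofs of these lemmas follow that of the theorem.

\subsection{Proof of Theorem \ref{T3}}

The number $r(L(w))$ is invariant under rotation of $w$, and $r\ge v$ on $S$. Hence $q_n\le p_n$, and $p_n-q_n$ is the probability that $\g_{0,n}$ satisfies the assumptions of Lemma \ref{perron}. Put $\xi_0:=0$ and $\xi_n:=(p_n-q_n)/n$. A union bound over the $n$ rotations gives
\begin{equation}\label{key}
0\le\xi\le(V_k(x_0,a_0))_k*\langle\mathcal Z\rangle .
\end{equation}
By (\ref{dom}) and Lemma \ref{avoid}, $\Delta=|\xi|_1\le\|\xi\|<\infty$. By (\ref{spitzer}),
$$
\bar u=\Big(\sum_{j\ge0}\frac{\xi^{*j}}{j!}\Big)*u,
$$
so $u_n\le\bar u_n\le e^{\|\xi\|}u_n$. The two-sided bound now follows from Theorem \ref{T2}\,(1).

As $\Delta<\infty$, the conditions $\sum p_n/n=\infty$, $\sum u_n=\infty$ and $\E_{x,a}\tau=\infty$ are equivalent. When they hold, both factors in (\ref{key}) are tame. By Lemma \ref{tame}, so are $\xi$ and its exponential series. Thus $\bar u_n/u_n\to e^{\Delta}$, and we conclude by Theorem \ref{T2}\,(2).
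\fin

\subsection{Proof of Lemma \ref{perron}}

Let $n$ be the length of $w$ and $r:=r(L(w))>1$. By the Perron--Frobenius theorem, $L(w)y=ry$ for some $y\in\X$. Choose $j\in\{0,\dots,n-1\}$ minimizing $|L(w_{0,j})y|$. Replacing $w$ by $R^jw$ and $y$ by $L(w_{0,j})\cdot y$, we may assume that
\begin{equation}\label{orbit}
L(w)y=ry\qquad\mbox{and}\qquad|L(w_{0,k})y|\ge1\quad\mbox{for }0\le k\le n .
\end{equation}
As $y\le dx_0$, this gives $w\in\A_{x_0,a_0}$. Write $w=w'w''$ as in Lemma \ref{words}\,(1). Then $w'\in\A_{x_0,a_0}\cap\N$, and it remains to show that $w''\in\mathcal Z$.

Suppose instead that $w''=z_1bz_2$ with $z_1,z_2\in\M$ and $b\in B$. Let $b_*>1$ be the smallest entry of $L(b)$. By (\ref{orbit}), $y=L(z_2)\cdot\zeta$ with $\zeta:=L(w'z_1b)\cdot y\in\X$. Since $|L(z_2)\zeta|\ge1$, we get
$$
y\le L(z_2)\zeta\le L(z_2)\mathbf 1.
$$
For any $x\in\X$ we have $L(z_1b)x\ge b_*|L(z_1)x|\mathbf 1\ge b_*\mathbf 1$, and therefore $L(w'')x\ge b_*y$. By (\ref{orbit}), every prefix $z$ of $w'$ then satisfies
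$$
v(L(w''z))\ge b_*|L(z)y|>1.
$$
So the rotation $w''w'$ belongs to $\M$, a contradiction.
\fin

\subsection{Proof of Lemma \ref{avoid}}

Read the primes of a word of $\M$ in consecutive groups of $k_0$. If the word is in $\mathcal Z$, no complete group belongs to $B$. Put $h:=f^{*k_0}-\langle B\rangle\ge0$ and $H:=\sum_{j\ge0}h^{*j}$. Then
$$
\langle\mathcal Z\rangle\le H*\sum_{0\le i<k_0}f^{*i}.
$$
Now consider the words of $\M$ which do have a group in $B$, and split them at the first such group. This gives $\beta(H*u)_n\le u_{m+n}\le u_n$, so $\|H\|\le1/\beta$. Also $\|f\|\le1$, because $f*u\le u$. The first claim follows.

If $\sum u_n=\infty$, then $|f|_1=1$, $|h|_1=1-\beta$ and $|H|_1=1/\beta$. By (\ref{crit}), $f$ and $H$ are tame, and Lemma \ref{tame} applies.
\fin

\section{Multiscale argument and proof of Theorem \ref{T4}}

We assume H1, H2 and H4. The following properties of $Y$ are classical \cite[Chapters VI and VIII]{Be}.
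\begin{itemize}
\item[(a)] The point $0$ is regular for both half-lines. Almost surely, $Y$ reaches its infimum on $[0,1]$ at a unique time $G$ and is continuous there. The law of $G$ is Beta$(1-\theta,\theta)$.
\item[(b)] The terminal value of the meander, $\m:=(1-G)^{-1/\alpha}(Y_1-Y_G)$, is independent of $G$.
\item[(c)] $\PP(Y_1>y)>0$ for every $y$, and $\PP(\inf_{[0,t]}Y>-1)\sim Ct^{\theta-1}$ as $t\to\infty$.
\end{itemize}
Harris' inequality for the increments of $Y$ on finer and finer grids also gives
\begin{equation}\label{harris}
\PP\Big(\inf_{[0,t]}Y>-1,\ Y_t>y\Big)\ge\PP\Big(\inf_{[0,t]}Y>-1\Big)\,\PP(Y_t>y).
\end{equation}
By convergence of types, $(c_n)$ varies regularly with index $1/\alpha$, so we may take it non-decreasing. Multiplying it by a constant, we may also assume that
$$
\pi_0:=\PP\Big(\sup_{[0,1]}|Y|<1/2\Big)>0 .
$$

Write $A_{j,k}:=A(\g_{j,k})$, $A_k:=A_{0,k}$ and $\uA_{j,k}:=\min_{j\le l\le k}A_{j,l}$. Let
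$$
\kappa_N:=\min\{j\le N:\g_{j,N}\in\M\}
$$
be the point at which Lemma \ref{words}\,(1) cuts $\g_{0,N}$. We want to show that, on the scale $N$, it is the time of the minimum. The first lemma says that $A$ is asymptotically additive at fixed macroscopic times.

\begin{lem}\label{joint}
Let $j=j(N)$ satisfy $j/N\to t\in(0,1)$. After division by $c_N$, the variables
$$
A_N,\quad A_j,\quad\min_{k\le j}A_k,\quad\min_{j\le k\le N}A_k,\quad A_{j,N},\quad\uA_{j,N}
$$
converge jointly in law to
$$
Y_1,\quad Y_t,\quad\inf_{[0,t]}Y,\quad\inf_{[t,1]}Y,\quad Y_1-Y_t,\quad\inf_{[t,1]}Y-Y_t .
$$
The convergence also holds jointly for finitely many such sequences $j$.
\end{lem}

This is not enough, because membership of $\M$ is a constraint at every scale, down to a single letter. The next lemma connects the scales. Call a word of length $n$ {\it lifting} if it has a suffix $z\in\M$ with $A(z)>c_n$, and let $\lambda_n$ be the probability that $\g_{0,n}$ is lifting.

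\begin{lem}\label{lift}
$\lambda_*:=\liminf_n\lambda_n>0$.
\end{lem}

\begin{lem}\label{arcsine}
The pair $(\kappa_N/N,\ A_{\kappa_N,N}/c_N)$ converges in law to $(G,\,Y_1-Y_G)$.
\end{lem}

We deduce the theorem first and prove the three lemmas afterwards.

\subsection{Proof of Theorem \ref{T4}}

{\bf (1)} By Lemma \ref{words}\,(1), $\PP(\kappa_N=k)=\langle\N\rangle_ku_{N-k}$. With (\ref{product}) and (\ref{spitzer}), this gives
$$
\sum_Ns^N\E[N-\kappa_N]=\frac{sU'(s)}{(1-s)U(s)}=\frac1{1-s}\sum_{n\ge1}q_ns^n .
$$
Thus $q_1+\dots+q_N=\E[N-\kappa_N]$. By Lemma \ref{arcsine}, the Ces\`aro means of $q$ tend to $\E[1-G]=\theta$. The first assertion follows from Theorem \ref{T2}, with $\ell(n):=n^{1-\theta}u_n$.

{\bf (2)} We show that, conditionally on $\g_{0,n}\in\M$, the variable $A_n/c_n$ converges in law to $\m$. Put $\Phi_l(h):=\PP(A_l>h\mid\g_{0,l}\in\M)$. For $l\le l'$ and $0<h'\le h$, inequality (\ref{super}) and independence give
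$$
u_{l'}\,\Phi_{l'}(h-h')\ge u_l\,\Phi_l(h)\,\PP(\uA_{0,l'-l}\ge-h').
$$
Since $u_{l'}\le u_l$, we obtain
\begin{equation}\label{mono}
\Phi_l(h)\le\Phi_{l'}(h-h')+\PP(\uA_{0,l'-l}<-h').
\end{equation}
Given $2n-\kappa_{2n}=l$, the variable $A_{\kappa_{2n},2n}$ has tail $\Phi_l$. Fix $0<\varepsilon<y$ and $\eta\in(0,1)$. Take $l=n$, $h=yc_n$ and $h'=\varepsilon c_n$ in (\ref{mono}), and average over $l'$ with the law of $2n-\kappa_{2n}$ conditioned to lie in $[n,(1+\eta)n]$. By Lemmas \ref{joint} and \ref{arcsine} and by (b),
$$
\limsup_n\Phi_n(yc_n)\le\PP\big((1+\eta)^{1/\alpha}\m\ge y-\varepsilon\big)+\PP\Big(\inf_{[0,\eta]}Y\le-\varepsilon\Big).
$$
In the same way, taking $l'=n$, $h=(y+\varepsilon)c_n$ and averaging over $l\in[(1-\eta)n,n]$,
$$
\liminf_n\Phi_n(yc_n)\ge\PP\big((1-\eta)^{1/\alpha}\m>y+\varepsilon\big)-\PP\Big(\inf_{[0,\eta]}Y\le-\varepsilon\Big).
$$
The claim follows on letting $\eta\to0$ and then $\varepsilon\to0$.

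{\bf (3)} By the proof of (\ref{fact}), Theorem \ref{T2} and Lemma \ref{shift},
$$
\PP_{x,a}(\kappa_n=k\mid\tau>n)=\frac{V_k(x,a)\,u_{n-k}}{\PP_{x,a}(\tau>n)}\longrightarrow\frac{V_k(x,a)}{V(x,a)},
$$
and these limits add up to $1$. Given $\tau>n$ and $\kappa_n=k$, the word $\g_{k,n}$ is only conditioned to be in $\M$. By (2), $A_{\kappa_n,n}/c_n$ therefore converges in law to $\m$ given $\tau>n$. It remains to compare it with $S_n/c_n$.

Take $B$, $m$ and $\beta$ from Lemma \ref{prefix}. Let $Q_n$ be the law of $\g_{0,m+n}$ conditioned to be in $\M$. For a word $w$ with this law, let $w''$ be the longest suffix of $w_{m,m+n}$ in $\M$. By Lemma \ref{shift}, $w''$ has length $n-k$ with probability $e_ku_{n-k}/u_{m+n}\to e_k$, and $|e|_1=1$. As above, $A(w'')/c_n$ converges in law to $\m$. By (2), so does $A(w)/c_n$.

We use the following fact.
\begin{equation}\label{squeeze}
\mbox{If $W_n\le W'_n$ have the same limit in law, then $W'_n-W_n\to0$ in probability.}
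\end{equation}
Indeed, $\E[\arctan W'_n-\arctan W_n]\to0$ and both sequences are tight. Since $A(w'')\le A(w)$, we get $(A(w)-A(w''))/c_n\to0$ in $Q_n$-probability.

The event $\{w\in B\A_{x,a}\}$ has $Q_n$-probability $\beta\,\PP_{x,a}(\tau>n)/u_{m+n}\ge\beta$, so this convergence persists under conditioning on it. The word $w_{m,m+n}$ then has the law of $\g_{0,n}$ given $\tau>n$, and
$$
A(w'')\le a+\rho(L(w_{m,m+n}),x)\le A(w)
$$
by (\ref{basic}) and Lemma \ref{prefix}. Hence $(S_n-A_{\kappa_n,n})/c_n\to0$ in probability given $\tau>n$.
\fin

\subsection{Proof of Lemma \ref{joint}}

Cut $(g_n)$ into blocks of length $m_0$, and let $\sigma$ be the end of the first block which belongs to $B_0$ (with $\sigma=0$ if $m_0=0$). This is an almost surely finite stopping time. Put $S'_k:=\rho(L(\g_{\sigma,\sigma+k}),x)$. By (\ref{super}) and H2, $A_k\ge A_{\sigma-m_0}+\log c+S'_{k-\sigma}$ for $k\ge\sigma$. So there is a finite random variable $\zeta$, determined by $\g_{0,\sigma}$, such that
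$$
S'_{(k-\sigma)^+}-\zeta\le A_k\le\rho(L_k,x)\qquad\mbox{for all }k\ge0 .
$$
The process $S'$ is a copy of $(\rho(L_k,x))_k$, independent of $(\sigma,\zeta)$.

Each of the first four variables of the lemma is a non-decreasing function of the path. By H4, and since $Y$ has no fixed discontinuity, its rescaled values on the two outer paths have the same limit in law. By (\ref{squeeze}), they differ by $o(c_N)$ in probability. The joint convergence of the first four variables thus follows from H4.

Next, (\ref{super}) gives
$$
A_j+A_{j,N}\le A_N,\qquad A_j+\uA_{j,N}\le\min_{j\le k\le N}A_k .
$$
On each left-hand side the two terms are independent, and $(A_{j,N},\uA_{j,N})$ has the law of $(A_{N-j},\uA_{0,N-j})$. As $Y$ has stationary independent increments, the two sides of each inequality have the same limit in law after division by $c_N$. By (\ref{squeeze}), they differ by $o(c_N)$ in probability.
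\fin

\subsection{Proof of Lemma \ref{lift}}

We use repeatedly the following consequence of (\ref{super}). If $z\in\M$, $A(z)>h$, and $A\ge-h$ on all prefixes of $w$, then $zw\in\M$ and $A(zw)\ge A(w)$.

{\bf (1)} We first check that $\lambda_N>0$ for large $N$. By Lemma \ref{joint}, (\ref{harris}) and (c), there is $n_0$ such that
$$
\PP(\uA_{0,n}>-c_n,\ A_n>c_{8n})>0\qquad\mbox{for }n\ge n_0.
$$
Call $(l,h)$ {\it reachable} if $\PP(\g_{0,k}\in\M,\ A_k>h)>0$ for some $k\le l$. By H1, $(l_0,c_{n_0})$ is reachable for some $l_0$. If $(l,c_n)$ is reachable and $n\ge n_0$, then so is $(l+n,c_{8n})$. By induction on $i$, the pair $(l_0+2n,c_{8n})$ is reachable for every $n=2^in_0$.

For large $N$, choose such an $n$ in $[N/8,N/4)$. Then $(N,c_N)$ is reachable, and so $\lambda_N>0$.

{\bf (2)} Fix an even integer $K$. Put $n:=[N/K]$ and $j_i:=N-in$. For $K/2\le i<K$, let
$$
D_i:=\{\uA_{j_i,N}>-c_n,\ A_{j_i,N}>c_N\}.
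$$
By Lemma \ref{joint}, scaling and (\ref{harris}),
$$
\liminf_N\PP(D_i)\ge\PP\Big(\inf_{[0,i]}Y>-1,\ Y_i>K^{1/\alpha}\Big)\ge\PP\Big(\inf_{[0,K]}Y>-1\Big)\,\PP(Y_1>2^{1/\alpha}).
$$
By (c), the sum of these bounds over $i$ is of order $K^\theta$. We may therefore fix $K$ and $N_0$ such that, for $N\ge N_0$, we have $\sum_i\PP(D_i)\ge3$ and $\lambda_{[N/K]}>0$.

If $D_i$ occurs and the block $\g_{j_i-n,j_i}$ is lifting, then $\g_{0,N}$ is lifting. Let $\lambda:=\min(\lambda_n,K^{-2})$. With independent coins, thin the event that block $i$ is lifting to an event $E_i$ of probability exactly $\lambda$. The events $E_i$ are independent, and each $E_i$ is independent of $D_i$. By Bonferroni's inequality,
$$
\lambda_N\ge\PP\Big(\bigcup_i(E_i\cap D_i)\Big)\ge3\lambda-K^2\lambda^2\ge2\min(\lambda_{[N/K]},K^{-2})\qquad\mbox{for }N\ge N_0 .
$$
Iterate this inequality until the index falls below $N_0$. The last index lies in a fixed finite set on which $(\lambda_n)$ is positive, and the number of iterations tends to infinity with $N$. Hence $\lambda_*\ge K^{-2}$.
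\fin

\subsection{Proof of Lemma \ref{arcsine}}

Fix $t\in(0,1)$.

{\bf (1)} We prove that
\begin{equation}\label{low}
\liminf_N\PP(\kappa_N\le tN)\ge\PP(G<t).
\end{equation}
Let $K$ be a large integer, $n:=[N/K]$ and $j_i:=N-in$. We consider the indices $i$ with $K(1-t)<i<K$; for large $N$ they satisfy $j_i\le tN$. Call $i$ a {\it candidate} if $\uA_{j_i,N}>-c_n$. If some candidate $i$ has a lifting block $\g_{j_i-n,j_i}$, then $\kappa_N\le tN$.

Reveal the letters from right to left. Whether $i$ is a candidate is known before its block is revealed. So, for every $k\ge1$, the probability that there are at least $k$ candidates and none has a lifting block is at most $(1-\lambda_n)^k$. By Lemmas \ref{joint} and \ref{lift},
\begin{equation}\label{cand}
\liminf_N\PP(\kappa_N\le tN)\ge\PP(\nu_K\ge k)-(1-\lambda_*)^k ,
\end{equation}
where $\nu_K$ is the number of our indices $i$ such that $Y_{1-i/K}-\inf_{[1-i/K,1]}Y<K^{-1/\alpha}$.

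Let $\widehat Y$ be a copy of $Y$ and $Z_s:=\sup_{[0,s]}\widehat Y-\widehat Y_s$. By time reversal, $\nu_K$ has the law of the number of our indices $i$ with $Z_{i/K}<K^{-1/\alpha}$. Define the almost surely finite stopping times
$$
\sigma_1:=\inf\{s\ge1-t:Z_s=0\},\qquad\sigma_{l+1}:=\inf\{s\ge\sigma_l+1/K:Z_s=0\}.
$$
By time reversal again,
$$
\PP(G<t)=\PP\Big(\sup_{[0,1]}\widehat Y>\sup_{[0,1-t]}\widehat Y\Big)\le\PP(\sigma_1<1).
$$
By (a), the zeros of $Z$ accumulate at $\sigma_1$ from the right. So, for each fixed $l$, $\sigma_l\to\sigma_1$ almost surely as $K\to\infty$.

By the strong Markov property and scaling, the events
$$
\Big\{\sup_{0\le s\le1/K}|\widehat Y_{\sigma_l+s}-\widehat Y_{\sigma_l}|<\tfrac12K^{-1/\alpha}\Big\},\qquad l\ge1,
$$
are independent and have probability $\pi_0$. On the $l$-th of them, $Z<K^{-1/\alpha}$ at the unique multiple of $1/K$ in $(\sigma_l,\sigma_l+1/K]$. Therefore, for every $l$,
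$$
\liminf_K\PP(\nu_K\ge k)\ge\PP(\sigma_1<1)-\PP\big(\mathrm{Bin}(l,\pi_0)<k\big).
$$
In (\ref{cand}) we let $K$, then $l$, and then $k$ tend to infinity. This proves (\ref{low}).

{\bf (2)} By (\ref{super}), $A_k\ge A_{\kappa_N}$ for $\kappa_N\le k\le N$. With $j:=[tN]$, it follows that
$$
\{\kappa_N\le tN\}\subset F_N(t):=\Big\{\min_{k\le j}A_k\le\min_{j\le k\le N}A_k\Big\}.
$$
By Lemma \ref{joint} and (a), $\PP(F_N(t))\to\PP(G<t)$. In view of (\ref{low}),
\begin{equation}\label{same}
\PP\big(F_N(t)\setminus\{\kappa_N\le tN\}\big)\to0 .
\end{equation}

{\bf (3)} Let $W_N:=A_N-\min_{k\le N}A_k$. By (\ref{super}), $0\le A_{\kappa_N,N}\le W_N$, and $A_{\kappa_N,N}\ge A_{j,N}$ whenever $\kappa_N\le j\le N$. For every integer $p$, the variable $A_{\kappa_N,N}$ is therefore at least
$$
W_N^{(p)}:=\max_{1\le i<p}A_{[iN/p],N}\,\mathbf 1_{\{\kappa_N\le iN/p\}} .
$$
By (\ref{same}) and Lemma \ref{joint}, the pair $(W_N,W_N^{(p)})/c_N$ converges in law to
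$$
\Big(Y_1-Y_G,\ \max_{1\le i<p}(Y_1-Y_{i/p})\,\mathbf 1_{\{G<i/p\}}\Big).
$$
As $p\to\infty$, the second coordinate tends to the first almost surely, because $Y$ is continuous at $G$. Hence $(W_N-A_{\kappa_N,N})/c_N\to0$ in probability.

Finally, Lemma \ref{joint} shows that $(\mathbf 1_{F_N(t)},W_N/c_N)$ converges in law to $(\mathbf 1_{\{G<t\}},Y_1-Y_G)$ for every $t\in(0,1)$. Together with (\ref{same}), this proves the lemma.
\fin

\section{On other semigroups and on the factor $\ell$}

\subsection{Normed semigroups}

The proofs in Sections 2, 3 and 5 use nothing about matrices beyond the cocycle property and (\ref{basic}). So Theorems \ref{T1}, \ref{T2} and \ref{T4} hold for any measurable semigroup with unit which acts measurably on a space $\X$, with a measurable real cocycle $\rho$ and a measurable function $v>0$ satisfying (\ref{basic}). One reads $|hx|$ as $e^{\rho(h,x)}$.

Let $\Gamma$ be a measurable semigroup with unit $Id$. Let $\|\cdot\|:\Gamma\to(0,\infty)$ be measurable and submultiplicative, with $\|Id\|=1$. Take $\X=\Gamma$ with the action by left multiplication, and
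$$
\rho(g,y):=\log\|y\|-\log\|gy\|,\qquad v(g):=1/\|g\|,\qquad x:=Id.
$$
Then (\ref{basic}) holds, and H2 holds with $m_0=0$ and $c=1$. We obtain the following result.

\begin{cor}
Assume $\mu\{g:\|g\|<1\}>0$. For $a\ge0$, let $\tau_a:=\min\{n\ge1:\log\|L_n\|\ge a\}$.
\begin{enumerate}
\item If $\E\tau_0=\infty$, then $\PP(\tau_a>n)/\PP(\tau_0>n)$ has a finite limit.
\item If $-c_n^{-1}\log\|L_{[nt]}\|$ converges as in H4, then $\PP(\tau_a>n)$ varies regularly with index $\theta-1$, and given $\tau_a>n$ the variable $-c_n^{-1}\log\|L_n\|$ converges in law to $\m$.
\end{enumerate}
\end{cor}

This applies, for instance, to the operator norm of a product of invertible matrices. Neither irreducibility nor proximality enters the statement.

\subsection{The factor $\ell$ need not be constant}

Let $I=\{0,1,2,\dots\}$, with canonical basis $(\mathbf e_i)$. Let $\varphi$ be concave and increasing, with $\varphi(0)=0$, $\varphi(1)<1$, $\varphi(n)=o(\sqrt n)$ and $\sum\varphi(n)n^{-3/2}=\infty$. Define the weighted shift $D\mathbf e_i:=e^{\varphi(i)-\varphi(i+1)}\mathbf e_{i+1}$, and put $g_n:=e^{\epsilon_n}D$, where the $\epsilon_n$ are independent symmetric signs.

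By concavity, $v(D^n)=|D^n\mathbf e_0|=e^{-\varphi(n)}$. Thus H1, H2 and H4 hold at $x=\mathbf e_0$, with $m_0=0$, $c_n=\sqrt n$ and a Brownian limit. Moreover, $\log|g_1|$ and $\log v(g_1)$ are bounded.

For $a=0$, the time $\tau$ is the first passage of the simple random walk below the boundary $\varphi$. For such boundaries, $\sqrt n\,\PP(\tau>n)\to0$; see the discussion following Theorem 2 in \cite{DSW}. So in infinite dimension the rate $c/\sqrt n$ of \cite{Ph} can fail under the hypotheses of Theorem \ref{T4}, even for bounded increments.

\end{document}
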